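# The Price of Architecture Selection in Double Machine Learning: A Threshold at Dimension $n^{3/4}$ for Series Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether efficient inference that is possible under each of several nuisance architectures remains possible when the right architecture is unknown. We answer this question for libraries of polynomially many regular series architectures of dimension at most $k\le n/\log^{12}n$, with bounded outcomes and a bounded Riesz representer. Let $a_g$ and $a_\alpha$ be the best approximation errors in the regression and representer libraries. We prove: (i) for every bounded, mean-square continuous linear functional, a polynomial-time estimator that knows neither error attains, up to logarithms, the rate
$$n^{-1/2}+a_ga_\alpha+k^{1/2}n^{-3/4}\min\{a_g+a_\alpha,\sqrt{k/n}\};$$
(ii) for the average treatment effect this rate is minimax up to logarithms, already for a library of two histograms. The last term is the price of selection. Up to logarithms, a known correct architecture supports $\sqrt n$ estimation up to $k\approx n$, whereas multiply robust $\sqrt n$ estimation is possible for all such libraries exactly up to $k\approx n^{3/4}$. In particular, two models that each admit an efficient estimator can have a union with minimax rate $n^{-1/4}$, up to logarithms.

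**Keywords:** Double Machine Learning; Riesz Representers; Model Selection; Multiple Robustness; Oracle Inequalities; Minimax Rates. **JEL Classification:** C14, C21, C52.

## 1 Introduction

Double/debiased machine learning (DML) estimates a linear functional $\theta_0=\mathbb E[m(W,g_0)]$ of a regression $g_0$ by combining a fit of $g_0$ with a fit of the Riesz representer $\alpha_0$ (Chernozhukov et al., 2018; Chernozhukov, Newey, and Singh, 2022). Both fits require a choice of architecture. Çetin (2026) makes that choice part of the estimator, selecting $g$ by prediction risk and $\alpha$ by Riesz risk. The result is efficient when the two libraries contain learners with small enough root mean squared errors.

A researcher who knows the right architecture needs much less. With a $k$-dimensional series architecture, double cross-fitting and higher-order corrections leave only the product of the two *approximation* errors, and they allow $k$ to be nearly as large as $n$ (Robins et al., 2008; Liu et al., 2017; Newey and Robins, 2018). An adaptive procedure should be measured against this researcher. If efficient inference is possible under each architecture in a library, is it possible without knowing which one is right?

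We show that the answer can be no, and we determine the loss for regular series architectures with bounded data. Write $a_g$ and $a_\alpha$ for the smallest approximation errors in the two libraries, and put
$$\Omega_n(a_g,a_\alpha):=k^{1/2}n^{-3/4}\min\big\{a_g+a_\alpha,\ \sqrt{k/n}\big\}\ \le\ kn^{-5/4}. \tag{1}$$
Table 1 compares our rate with the existing guarantees.

**Table 1.** Remainders beyond $n^{-1/2}$, ignoring logarithms.

| Approach | Remainder | Largest $k$ allowed |
|---|---|---|
| Selection by prediction and Riesz risk | $(a_g+\sqrt{k/n})(a_\alpha+\sqrt{k/n})$ | $n^{1/2}$ at best |
| Generic-class calibration (Gu, 2026; partially linear model) | $a_ga_\alpha+k/n$ | $n^{1/2}$ |
| Unknown series architecture (Theorems 1 and 2) | $a_ga_\alpha+\Omega_n$ | $n^{3/4}$ |
| Known series architecture | $a_ga_\alpha$ | $n$ |

The paper makes three contributions.

(i) We construct an estimator with remainder $a_ga_\alpha+\Omega_n$, up to logarithms. It needs no condition on how the architectures relate to one another.

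(ii) We prove a lower bound for the average treatment effect (ATE) that matches up to logarithms, for all $a_g,a_\alpha\in[0,1]$.

(iii) We show that some structure is needed for (i). For general classes of log-cardinality $k$, selection alone can cost the full DML rate $k/n$.

The obstruction is simple to describe. Two stratifications may agree except on thinly populated regions that together hold about $k$ observations. These regions are too sparse to be treated as strata of their own, so their outcomes must be imputed from one of the two models. If neighboring strata differ by about $n^{-1/4}$, no test can tell which imputation is right. The two answers then differ by about $(k/n)\,n^{-1/4}$.

The closest work on generic learners is Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026), who separate approximation error from stochastic error and obtain sharp rates over all classes with given error budgets. Their bounds retain a squared stochastic error, which here is $k/n$. The necessity of $a_ga_\alpha$ goes back to Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2024). Liu et al. (2021) adapt to smoothness within one wavelet basis, Cui and Tchetgen Tchetgen (2024) select among first-order estimators, and Chernozhukov and Shi (2026) correct DML along a learned working space. Han and Wang (2013) introduced multiply robust estimation, in which only one of several fixed-dimensional models need be correct. Our results locate the limit of $\sqrt n$ multiple robustness for linear models of growing dimension.

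Several tools are borrowed. Reducing a union of models to pairs follows Cai and Low (2004) and Juditsky and Nemirovski (2020). Our leverage weights are a regularized scatter estimator of the type in Maronna (1976), analyzed by the contraction argument used for Lewis weights by Cohen and Peng (2015). The covariance recursion for gradient descent is standard (Bach and Moulines, 2013), as is estimating a squared norm from independent fits (Bickel and Ritov, 1988). The lower bound uses Poisson moment matching (Wu and Yang, 2016), which Zeng et al. (2024) applied to the ATE with one sparse stratification. In our construction every stratum of both models is well populated.

Section 2 gives the framework and Section 3 the algorithm. Section 4 states the upper bounds, Section 5 the lower bounds, and Section 6 concludes. Proofs are in Appendix A.

## 2 General Framework and Series Architectures

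### 2.1 Setup and notation

We observe $n$ i.i.d. copies of $W\sim P$, with $n$ even. The observation contains a scalar signal $U$ and features $V$. Let $g_0(V)=\mathbb E[U\mid V]$ and $\theta_0=\mathbb E[m(W,g_0)]$, where $m$ is known and linear in its second argument. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2(P)$ inner product and norm, $|\cdot|$ for the Euclidean norm, and $\lambda:=\log n$. The representer satisfies $\mathbb E[m(W,h)]=\langle\alpha_0,h\rangle$.

To treat the two nuisances symmetrically, set
$$f_1=g_0,\qquad m_1(W,h)=Uh(V),\qquad f_2=\alpha_0,\qquad m_2=m.$$
Then $\mathbb E[m_s(W,h)]=\langle f_s,h\rangle$ for $s=1,2$, and $\theta_0=\langle f_1,f_2\rangle$. The uncentered orthogonal score is
$$\phi(h_1,h_2)=m_2(W,h_1)+m_1(W,h_2)-h_1(V)h_2(V).$$
With $\phi_0=\phi(f_1,f_2)$, the function $\psi_0=\phi_0-\theta_0$ is the efficient influence function in the nonparametric model.

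We also use a weighted score. For a weight function $0\le\omega\le1$ and the empirical measure $P_N$ of $N$ observations, define
$$Q^{st}_\omega(h,h')=P_N\big[m_t(W,\omega h)+m_s(W,\omega h')-\omega hh'\big]. \tag{2}$$
Here $h$ is a fit of $f_s$, $h'$ is a fit of $f_t$, and the statistic estimates $P[\omega f_sf_t]$.

### 2.2 Libraries

A *series architecture* is the span $\mathcal H$ of a known vector of functions $b(V)$. Let $\Pi_{\mathcal H}$ be the $L^2(P)$ projection onto it. Given finite libraries $\Phi^g$ and $\Phi^\alpha$, define
$$a_g=\min_{\mathcal H\in\Phi^g}\|g_0-\Pi_{\mathcal H}g_0\|,\qquad a_\alpha=\min_{\mathcal H\in\Phi^\alpha}\|\alpha_0-\Pi_{\mathcal H}\alpha_0\|.$$
A *candidate* is an element $j$ of $\Phi^g\times\Phi^\alpha$, and $M$ is the number of candidates. The *multiply robust* case is $a_ga_\alpha=0$: some architecture in one of the libraries is exactly correct.

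### 2.3 Examples

**ATE.** Take $U=Y$, $V=(D,X)$, and $m(W,h)=h(1,X)-h(0,X)$. With propensity score $p_0$, the representer is $\alpha_0=D/p_0-(1-D)/(1-p_0)$.

**Stratifications.** A partition of the feature space into at most $k$ cells gives the basis $b=\sqrt k\times(\text{cell indicators})$. Competing partitions may use different variables or different cut points. Bases learned from an independent sample can be handled by conditioning on that sample.

## 3 The paired Riesz-DML algorithm

We first build an estimator for two candidates that is accurate whenever either one is. We then compare all pairs. Throughout, set
$$T=2\lceil\log 2M\rceil+1,\qquad N=\lfloor n/(24T)\rfloor,\qquad \eta=\lambda^2/N,\qquad K=N/\lambda^6 .$$
A *fold* consists of $N$ observations.

### 3.1 One-pass fitting

Given features $z$, a weight $w$, and a penalty matrix $R$, start from $\beta_0=0$ and run through one fold:
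$$\beta_i=\beta_{i-1}+\eta\big\{m_s(W_i,\sqrt w\,z)-\big(z(V_i)z(V_i)^\top+R\big)\beta_{i-1}\big\}. \tag{3}$$
The map $m_s$ acts coordinatewise. The recursion avoids the bias caused by inverting a sample Gram matrix. The *one-pass fit* of $f_s$ in an architecture with basis $b$ is $b^\top\beta_N$, computed with $z=b$, $w=1$, and $R=0$.

### 3.2 Leverage weights

For two candidates $j,j'$, let $\mathbf b$ stack their four bases. The pooled span approximates each nuisance at least as well as either candidate. It may, however, contain functions supported on very rare events. We therefore downweight points of high leverage.

For a positive definite matrix $\Gamma$, put
$$\ell_\Gamma=\mathbf b^\top\Gamma^{-1}\mathbf b,\qquad w_\Gamma=\min\big\{1,(K/\ell_\Gamma)^{1-1/\lambda}\big\}.$$
Using one fold, apply the map $\Gamma\mapsto n^{-2}I+P_N[w_\Gamma\mathbf b\mathbf b^\top]$ a total of $\lceil\lambda^2\rceil$ times, starting from $I$. Call the result $\hat\Gamma$, and set
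$$w=w_{\hat\Gamma},\qquad u=1-w,\qquad z=\sqrt w\,\hat\Gamma^{-1/2}\mathbf b,\qquad R=n^{-2}\hat\Gamma^{-1}. \tag{4}$$
Then $\theta_0=P[wf_1f_2]+P[uf_1f_2]$. We call these two terms the *bulk* and the *fringe*.

### 3.3 An estimator for two candidates

We pool the architectures on the bulk and select between them only on the fringe. The construction uses twelve disjoint folds.

1. *Weights (one fold).* Compute (4).
2. *Bulk fits (two folds).* For each $s$, run (3) with the quantities in (4) to get $\hat\beta_s$. Put $h_s=\mathbf b^\top\hat\Gamma^{-1/2}\hat\beta_s$.
3. *Fringe selection (three folds per nuisance).* For each of the two architectures proposed for $f_s$, compute one-pass fits $h,h'$ on two folds. Select the architecture with the larger $Q_u^{ss}(h,h')$ on the third fold.
4. *Fringe fits (two folds).* Compute a fresh one-pass fit $\tilde h_s$ in the architecture selected for $f_s$.
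5. *Evaluation (one fold).* Compute
$$\tilde\theta_{jj'}=Q_w^{12}(h_1,h_2)-\hat\beta_1^\top R\hat\beta_2+Q_u^{12}(\tilde h_1,\tilde h_2),$$
and truncate it to $[-n,n]$.

This is done once for each unordered pair, including $j=j'$. Thus $\tilde\theta_{jj'}=\tilde\theta_{j'j}$.

### 3.4 Adaptive estimator via cross-fitting

The final estimator corrects a pilot chosen by the decoupled criteria of Çetin (2026). The constant $B$ is the known bound in Section 4.1.

**Algorithm 1** (Paired Riesz-DML).

1. Split the sample into two halves.
2. On the first half, use one fold to compute the one-pass fit in every architecture, clipped to $[-B,B]$. On the rest of that half, select $\hat f_s$ by minimizing the average of $h^2-2m_s(W,h)$.
3. Form $T$ groups of twelve folds from the second half. In each group compute $\tilde\theta_{jj'}-P_N\phi(\hat f_1,\hat f_2)$, where $P_N$ is the group's evaluation fold. Let $Z_{jj'}$ be the median over groups.
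4. Choose $\hat\jmath$ to minimize $\max_{j'}|Z_{jj'}-Z_{jj}|$.
5. Add $Z_{\hat\jmath\hat\jmath}$ to the second-half average of $\phi(\hat f_1,\hat f_2)$.
6. Exchange the halves and average the two results to get $\hat\theta$. Let $\hat\sigma^2$ be the sample variance of the $n$ cross-fitted pilot scores.

The number of operations, counting evaluations of $m$ and of the bases, is polynomial in $n$, $k$, and $M$.

## 4 Asymptotic theory

### 4.1 Assumptions

Fix $B\ge1$. Constants $c,C$ depend only on $B$, and bounds hold for all $n$ above a threshold depending only on $B$. The law and the libraries may change with $n$.

**Assumption 1** (Boundedness and continuity). We have $|U|\le B$ and $\|\alpha_0\|_\infty\le B$. For bounded measurable $h$, $\|m(\cdot,h)\|\le B\|h\|$ and $|m(W,h)|\le B\|h\|_\infty$.

**Assumption 2** (Regular architectures). We have $k\le n/\lambda^{12}$ and $M\le n^B$. Every architecture has a basis of length at most $k$ with
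$$\sup_v|b(v)|^2\le k,\qquad B^{-1}I\preceq P[bb^\top]\preceq BI .$$
Moreover, $\|\Pi_{\mathcal H}g_0\|_\infty\le B$ for $\mathcal H\in\Phi^g$, and $\|\Pi_{\mathcal H}\alpha_0\|_\infty\le B$ for $\mathcal H\in\Phi^\alpha$.

These conditions concern one architecture at a time. Under Assumption 1, a stratification satisfies them if its cell probabilities lie in $[1/(Bk),B/k]$.

### 4.2 Oracle inequality

The first lemma controls (3) in operator norm, apart from a term proportional to the squared approximation error.

**Lemma 1** (One-pass fits). *Let Assumption 1 hold. Suppose $0\le w\le1$, $|z|^2\le CK$, $0\preceq R\preceq I$, and $cI\preceq H:=P[zz^\top]+R\preceq CI$. Let $\beta^*$ minimize*
$$J_s(\beta)=\|\sqrt w f_s-z^\top\beta\|^2+\beta^\top R\beta,$$
*and put $r=\sqrt wf_s-z^\top\beta^*$. Then, for some $\Sigma\succeq0$,*
$$\mathbb E(\beta_N-\beta^*)(\beta_N-\beta^*)^\top\preceq C\eta I+\Sigma,\qquad \operatorname{tr}\Sigma\le C\eta K\|r\|^2 .$$
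*If $\|r\|_\infty\le C$, one can take $\Sigma=0$.*

*Proof.* See Appendix A.1. □

The second lemma shows that the weights regularize every pooled span while affecting little probability mass. Call a pair of candidates *compatible* if $\|h\|_\infty^2\le(n/\lambda^8)\|h\|^2$ for all $h$ in its pooled span.

**Lemma 2** (Leverage weights). *Under Assumption 2, with probability at least $1-e^{-c\lambda^4}$, the quantities (4) satisfy the conditions on $z,R,H$ in Lemma 1, and $P(w<1)\le Ck/K$. If the pair is compatible, then $w\equiv1$ on this event.*

*Proof.* See Appendix A.2. □

**Proposition 1** (Two candidates). *Let Assumptions 1 and 2 hold, and let $a_1,a_2$ be the approximation errors of the architectures in $j$. For every $j'$, with $P_N$ the evaluation fold,*
$$\mathbb E\big(\tilde\theta_{jj'}-P_N\phi_0\big)^2\le C\Big\{\frac{a_1^2+a_2^2+\lambda^{-2}}N+a_1^2a_2^2+\lambda^{14}\Omega_n(a_1,a_2)^2\Big\}.$$
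*The last term can be omitted if the pair is compatible.*

*Proof.* See Appendix A.3. □

**Theorem 1** (Oracle inequality). *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\Big\{\mathbb E\big(\hat\theta-\theta_0-P_n\psi_0\big)^2\Big\}^{1/2}\le C\Big\{\Big(a_g+a_\alpha+\frac1\lambda\Big)\sqrt{\frac{\log 2M}{n}}+a_ga_\alpha+\lambda^7\,\Omega_n(a_g,a_\alpha)\Big\}.$$
*The last term can be omitted if all pairs are compatible. This includes the case in which both libraries consist of the same single architecture.*

*Proof.* See Appendix A.4. □

### 4.3 Efficiency and multiple robustness

**Corollary 1** (Efficient inference). *Let Assumptions 1 and 2 hold, with $P\psi_0^2$ bounded away from zero. Suppose that $(a_g+a_\alpha)^2\log 2M\to0$ and $a_ga_\alpha=o(n^{-1/2})$. Suppose also that*
$$k=o(n^{3/4}/\lambda^7)\qquad\text{or}\qquad a_g+a_\alpha=o(n^{-1/4}/\lambda).$$
*Then $\hat\theta-\theta_0=P_n\psi_0+o_p(n^{-1/2})$ and $\sqrt n(\hat\theta-\theta_0)/\hat\sigma\to_d\mathcal N(0,1)$.*

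**Corollary 2** (Multiple robustness). *Let Assumptions 1 and 2 hold. If $a_ga_\alpha=0$, the root mean squared error of $\hat\theta$ is at most*
$$C\big\{\sqrt{\log(2M)/n}+\lambda^7kn^{-5/4}\big\}.$$

*Proof.* See Appendix A.4. □

**Remark 1** (Double versus multiple robustness). Suppose each library contains one architecture, possibly different ones. Then $Q_1^{12}$, evaluated at two independent one-pass fits, has root mean squared error at most $C(\lambda n^{-1/2}+a_ga_\alpha)$. This follows from (8) in Appendix A.3 with $u\equiv1$. A polynomial price can thus arise only when two architectures compete for the same nuisance.

## 5 Lower bounds

### 5.1 Two histograms

Consider the ATE with $X\in[0,1]$ and binary $Y$. Divide $[0,1]$ into $q=\lfloor k/4\rfloor$ equal blocks, and divide each block into left, middle, and right thirds. The first partition merges each middle third with its left neighbor. The second merges it with its right neighbor. Crossing these partitions with $D$ gives two stratification architectures $\mathcal H_1,\mathcal H_2$.

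Let $\Phi^g=\Phi^\alpha=\{\mathcal H_1,\mathcal H_2\}$. Let $\mathcal P(a_g,a_\alpha)$ be the set of laws that satisfy Assumptions 1 and 2 with $B=4$, have $p_0\in[1/3,2/3]$, and have approximation errors at most $a_g$ and $a_\alpha$.

**Theorem 2** (Minimax lower bound). *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $4\le k\le n/\lambda^{12}$, and $a_g,a_\alpha\in[0,1]$,*
$$\inf_{\check\theta}\ \sup_{P\in\mathcal P(a_g,a_\alpha)}P^n\Big(|\check\theta-\theta_0|\ge c\big\{n^{-1/2}+a_ga_\alpha+\lambda^{-5/2}\Omega_n(a_g,a_\alpha)\big\}\Big)\ge\frac14 ,$$
*where the infimum is over all estimators.*

*Proof.* See Appendix A.5. □

Consider libraries of bounded size that contain a correct architecture. By Corollary 2, $\sqrt n$ estimation is always possible when $k\le n^{3/4}/\lambda^7$. By Theorem 2, it can be impossible when $k\gg n^{3/4}\lambda^{5/2}$. The failure persists even if each model separately permits efficient inference.

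**Corollary 3** (Efficiency is not preserved under unions). *Let $n^{3/4}\lambda^{5/2}\le k\le n/\lambda^{12}$. For $i=1,2$, let $\mathcal P_i$ consist of the laws in $\mathcal P(0,\sqrt{k/n})$ with $g_0\in\mathcal H_i$ and $\|\alpha_0-\Pi_{\mathcal H_i}\alpha_0\|\le\sqrt{k/n}$. On each $\mathcal P_i$, some estimator equals $\theta_0+P_n\psi_0+o_p(n^{-1/2})$ uniformly. On $\mathcal P_1\cup\mathcal P_2$, for large $n$, every estimator errs by at least $c\,kn^{-5/4}\lambda^{-5/2}$ with probability at least $1/4$ under some law.*

*Proof.* For the first claim, apply Theorem 1 with both libraries equal to $\{\mathcal H_i\}$. For the second, the priors in Step 2 of Appendix A.5 are supported on $\mathcal P_1$ and $\mathcal P_2$. □

At $k\asymp n/\lambda^{12}$, not knowing which of two histograms is correct changes the rate from $n^{-1/2}$ to $n^{-1/4}$, up to logarithms.

### 5.2 General architectures

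If both nuisances lie in known bounded classes of log-cardinality $k$, hold-out selection gives DML a remainder of order $k/n$. For such classes, selection alone can make this remainder unavoidable.

**Proposition 2.** *Let $\sqrt n\le k\le n$. There are two ATE models $\mathcal P_+,\mathcal P_-$, with binary $Y$ and $p_0\in[1/3,2/3]$, with the following properties. In each, $(g_0,\alpha_0)$ ranges over a product of two classes with at most $e^k$ elements apiece. In each, some estimator equals $\theta_0$ with probability tending to one uniformly. On their union, for large $n$, every estimator errs by at least $ck/n$ with probability at least $1/4$ under some law.*

*Proof.* See Appendix A.6. □

## 6 Conclusion

Up to logarithms, one can match a researcher who knows the best regular series architectures as long as their dimension is at most $n^{3/4}$. Beyond that point the worst-case price of selection for the ATE is $\Omega_n$. It is caused by rare observations on which otherwise similar architectures disagree.

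The logarithmic factors in our upper and lower bounds do not match. The lower bound concerns the ATE, and other functionals may have a smaller price. Algorithm 1 uses many sample splits to keep the proofs short, and we have not studied its numerical performance. It also remains open where particular nonlinear learners fall between Theorem 1 and Proposition 2.

## A Proofs

The definitions and Assumption 2 give
$$N\ge cn/\lambda,\qquad k/N\le C\lambda^{-11},\qquad k/K\le C\lambda^{-5},\qquad \eta K=\lambda^{-4},\qquad \eta^2K=\lambda^{-2}/N. \tag{5}$$

We also record an identity for (2). For fixed $h,h'$, put $\Delta=h-f_s$ and $\Delta'=h'-f_t$. The difference $Q^{st}_\omega(h,h')-Q^{st}_\omega(f_s,f_t)$ is the sample average of
$$\{m_t(W,\omega\Delta)-\omega f_t\Delta\}+\{m_s(W,\omega\Delta')-\omega f_s\Delta'\}-\omega\Delta\Delta' .$$
Both terms in braces have mean zero. By Assumption 1, the difference therefore has
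$$\text{mean }-P[\omega\Delta\Delta']\quad\text{and variance at most }\ \frac CN\,P\big[\omega\Delta^2+\omega\Delta'^2+\omega^2\Delta^2\Delta'^2\big]. \tag{6}$$

### A.1 Proof of Lemma 1

**Step 1: Error recursion.** Put $A_i=z(V_i)z(V_i)^\top+R$ and $y_i=m_s(W_i,\sqrt wz)-A_i\beta^*$. The normal equations give $\mathbb Ey_i=0$, and
$$\beta_i-\beta^*=(I-\eta A_i)(\beta_{i-1}-\beta^*)+\eta y_i .$$
The linear map $\mathcal T(S)=\mathbb E[(I-\eta A_i)S(I-\eta A_i)]$ preserves the semidefinite order. Since $0\preceq\eta A_i\preceq I$, we have $\mathcal T(I)\preceq I-\eta H$. Consequently, for $S\succeq0$,
$$\sum_{l<N}\mathcal T^l(\eta H)\preceq\sum_{l<N}\mathcal T^l\big(I-\mathcal T(I)\big)\preceq I,\qquad \operatorname{tr}\mathcal T(S)\le(1-c\eta)\operatorname{tr}S. \tag{7}$$

**Step 2: Second moments.** Unrolling the recursion gives an initial term and a noise term. Since $\beta^{*\top}H\beta^*=J_s(0)-J_s(\beta^*)\le B^2$, the initial term has mean squared norm at most $C(1-c\eta)^N\le\eta$.

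The noise term is $\eta\sum_i(I-\eta A_N)\cdots(I-\eta A_{i+1})y_i$. Its summands are uncorrelated, because $y_i$ is centered and independent of all later observations. Its second-moment matrix is thus $\eta^2\sum_{l<N}\mathcal T^l(\mathbb Ey_1y_1^\top)$.

Up to a constant vector, $y_1$ equals $m_s(W,\sqrt wz)-\sqrt wf_sz+rz$. Hence
$$\mathbb Ey_1y_1^\top\preceq CH+3P[r^2zz^\top].$$
By (7), the first term contributes at most $C\eta I$. The second contributes a semidefinite matrix of trace at most $C\eta K\|r\|^2$. If $r$ is bounded, the second term is itself at most $CH$. Finally, combine the initial and noise terms using $(x+y)(x+y)^\top\preceq2xx^\top+2yy^\top$. □

### A.2 Proof of Lemma 2

**Step 1: Contraction.** Let $\gamma=1-1/\lambda$. The Thompson metric
$$d(\Gamma,\Gamma')=\inf\{t\ge0:e^{-t}\Gamma'\preceq\Gamma\preceq e^t\Gamma'\}$$
is complete on positive definite matrices. Put $F(\Gamma)=n^{-2}I+P[w_\Gamma\mathbf b\mathbf b^\top]$, and let $\hat F$ be its empirical version.

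If $\Gamma\preceq e^t\Gamma'$ with $t\ge0$, then $\ell_\Gamma\ge e^{-t}\ell_{\Gamma'}$, so $w_\Gamma\le e^{\gamma t}w_{\Gamma'}$. Thus $F$ and $\hat F$ are $\gamma$-contractions. Let $\Gamma^\circ$ be the fixed point of $F$. Since $|\mathbf b|^2\le4k$, we have $d(I,\Gamma^\circ)\le2\lambda$.

For every $\Gamma\succeq n^{-2}I$ we have $\ell_\Gamma\le n^3$, and therefore $w_\Gamma\ell_\Gamma\le K^\gamma\ell_\Gamma^{1/\lambda}\le e^3K$.

**Step 2: Concentration at one matrix.** The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) implies the following. For $N$ i.i.d. positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $K'$, and for $\delta\le1$, the average is within $\delta$ of $I$ in operator norm except with probability at most $2p\exp\{-N\delta^2/(3K')\}$.

Apply this to $(\Gamma^\circ)^{-1/2}(n^{-2}I+w_{\Gamma^\circ}\mathbf b\mathbf b^\top)(\Gamma^\circ)^{-1/2}$, with $K'=1+e^3K$ and $\delta=1/(2\lambda)$. With probability at least $1-e^{-c\lambda^4}$, we obtain $d(\hat F(\Gamma^\circ),\Gamma^\circ)\le1/\lambda$. On this event, for all $\Gamma$,
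$$d(\hat F(\Gamma),\Gamma^\circ)\le\gamma\,d(\Gamma,\Gamma^\circ)+1/\lambda .$$
Iterating gives $d(\hat\Gamma,\Gamma^\circ)\le2\lambda e^{-\lambda}+1\le2$. It follows that $d(F(\hat\Gamma),\hat\Gamma)\le4$.

**Step 3: Conclusions.** The matrix $H=\hat\Gamma^{-1/2}F(\hat\Gamma)\hat\Gamma^{-1/2}$ has eigenvalues in $[e^{-4},e^4]$. Also $R\preceq I$ and $|z|^2=w\ell_{\hat\Gamma}\le e^3K$. On $\{w<1\}$ we have $|z|^2>K$, so
$$P(w<1)\le\operatorname{tr}(H)/K\le4e^4k/K.$$

For a compatible pair, the matrix $\Gamma=n^{-2}I+P[\mathbf b\mathbf b^\top]$ has $\ell_\Gamma\le n/\lambda^8\le e^{-2}K$ everywhere. It is therefore the fixed point $\Gamma^\circ$. Hence $\ell_{\hat\Gamma}\le K$ and $w\equiv1$. □

### A.3 Proof of Proposition 1

Since $|P_N\phi_0|\le3B^2$, truncation cannot increase the error. The complement of the event in Lemma 2 contributes at most $Cn^2e^{-c\lambda^4}$. We condition on the first fold and assume that this event holds. By linearity,
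$$P_N\phi_0=Q^{12}_w(f_1,f_2)+Q^{12}_u(f_1,f_2),$$
so we can treat the bulk and the fringe separately.

**Step 1: Approximation on the bulk.** Write $\beta_s^*,r_s,\Sigma_s$ for the quantities in Lemma 1, and put $\bar a_s^2=a_s^2+n^{-2}$. The projection of $f_s$ on its architecture in $j$ equals $\mathbf b^\top c_s$ for a vector with $|c_s|\le C$. Thus $\beta_s^\circ=\hat\Gamma^{1/2}c_s$ satisfies $J_s(\beta_s^\circ)\le C\bar a_s^2$ and $\|z^\top\beta_s^\circ\|_\infty\le B$. Moreover,
$$J_s(\beta_s^\circ)-J_s(\beta_s^*)=(\beta_s^\circ-\beta_s^*)^\top H(\beta_s^\circ-\beta_s^*).$$
It follows that
$$J_s(\beta_s^*)\le C\bar a_s^2,\qquad \|r_s\|_\infty^2\le C(1+K\bar a_s^2),\qquad \operatorname{tr}\Sigma_s\le C\eta K\bar a_s^2 .$$

**Step 2: Drift on the bulk.** Put $e_s=\hat\beta_s-\beta_s^*$. Given the fits, the bulk estimator has mean
$$\hat\beta_1^\top H\beta_2^*+\beta_1^{*\top}H\hat\beta_2-\hat\beta_1^\top H\hat\beta_2=\beta_1^{*\top}H\beta_2^*-e_1^\top He_2 .$$
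The normal equations also give
$$P[wf_1f_2]-\beta_1^{*\top}H\beta_2^*=\langle r_1,r_2\rangle+\beta_1^{*\top}R\beta_2^* .$$
By Cauchy–Schwarz, this is at most $\{J_1(\beta_1^*)J_2(\beta_2^*)\}^{1/2}\le C\bar a_1\bar a_2$ in absolute value. The vectors $e_1,e_2$ are independent, so Lemma 1 and (5) yield
$$\mathbb E(e_1^\top He_2)^2\le C\big\{\eta^2k+\eta(\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2)+\operatorname{tr}\Sigma_1\operatorname{tr}\Sigma_2\big\}\le C\big\{\lambda^{-2}/N+\bar a_1^2\bar a_2^2\big\}.$$

**Step 3: Evaluation noise on the bulk.** We have $\sqrt w(h_s-f_s)=z^\top e_s-r_s$. Its second moment at a point $v$ is at most $C\{\eta K+t_s(v)\}$, where $t_s=r_s^2+z^\top\Sigma_sz$. By Step 1,
$$Pt_s\le C\bar a_s^2,\qquad \|t_s\|_\infty\le C(1+K\bar a_s^2).$$
By (6) and independence of the fits, the expected conditional variance of $Q_w^{12}(h_1,h_2)-Q_w^{12}(f_1,f_2)$ is at most
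$$\frac CN\big\{\eta K+\bar a_1^2+\bar a_2^2+K\bar a_1^2\bar a_2^2\big\}.$$
Together with Step 2, this bounds the mean squared bulk error by the first two terms in the proposition. For a compatible pair $u\equiv0$, and the proof ends here.

**Step 4: A bound for fringe scores.** Write $\|h\|_u^2=P[uh^2]$, and let $\pi$ be an upper bound on $Pu$. By Lemma 1 and Assumption 2, the error of a one-pass fit in any library architecture has the form $d+\xi$. Here $d=\Pi f_s-f_s$ is deterministic with $|d|\le2B$, and
$$\mathbb E\,\xi(v)^2\le C\eta k\le C,\qquad \mathbb E\langle\xi,h\rangle^2\le C\eta\|h\|^2\quad\text{for fixed }h .$$

Take independent fits $h,h'$ of $f_s,f_t$, with errors $d+\xi$ and $d'+\xi'$. The terms $P[ud\xi']$, $P[ud'\xi]$, and $P[u\xi\xi']$ have second moments at most $C\eta\|d\|_u^2$, $C\eta\|d'\|_u^2$, and $C\eta^2\pi k$. The expectation of the variance bound in (6) is at most $C(\|d\|_u^2+\|d'\|_u^2+\pi\eta k)/N$. Since $1/N\le\eta$,
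$$\mathbb E\big\{Q_u^{st}(h,h')-Q_u^{st}(f_s,f_t)+P[udd']\big\}^2\le C\big\{\eta(\|d\|_u^2+\|d'\|_u^2)+\eta^2\pi k\big\}. \tag{8}$$

**Step 5: Selection on the fringe.** Take $\pi=Ck/K$ and $\tau=\eta+\eta\sqrt{\pi k}$. Fix $s$, and let $\delta_1,\delta_2$ be the values of $\|d\|_u$ for the two competing architectures. By (8) with $t=s$, the criterion for architecture $i$ equals $Q_u^{ss}(f_s,f_s)-\delta_i^2$ up to an error of at most $Z(\sqrt\eta\,\delta_i+\tau)$, where $Z\ge0$ and $\mathbb EZ^2\le C$.

Now use $Z\sqrt\eta\,\delta_i\le\delta_i^2/2+Z^2\eta/2$. The selected value $\hat\delta_s$ satisfies $\hat\delta_s^2\le3\min_i\delta_i^2+C(1+Z^2)\tau$. Therefore
$$\mathbb E\hat\delta_s^2\le C\{\min(a_s^2,\pi)+\tau\}.$$

**Step 6: Error on the fringe.** The two selections are independent of each other and of the fresh fits. Applying (8) conditionally on them, with $(s,t)=(1,2)$, bounds the mean squared fringe error by
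$$C\prod_{s=1}^2\{\min(a_s^2,\pi)+\tau\}\le C\big\{a_1^2a_2^2+\tau\min(a_1^2+a_2^2,\pi)+\tau^2\big\}.$$
Here $\tau\le\eta+C\lambda^5kN^{-3/2}$. By (5), both $\eta\pi$ and $\tau^2$ are at most $C\lambda^{-2}/N$. Finally,
$$\lambda^5kN^{-3/2}\min(a_1^2+a_2^2,\pi)\le C\lambda^{13/2}kn^{-3/2}\cdot\lambda^7\min(a_1^2+a_2^2,k/n)\le C\lambda^{14}\Omega_n(a_1,a_2)^2 .\qquad\square$$

### A.4 Proofs of Theorem 1 and Corollaries 1 and 2

**Step 1: The pilot.** The excess loss of a clipped fit $h$ over $f_s$ is bounded. It has mean $\|h-f_s\|^2$ and variance at most $C\|h-f_s\|^2$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-t}$,
$$\|\hat f_s-f_s\|^2\le3\min_h\|h-f_s\|^2+C(t+\log2M)/n .$$
Put $\hat r^2=\sum_s\|\hat f_s-f_s\|^2$. Integrating over $t$ and applying Lemma 1 gives $\mathbb E\hat r^2\le C(a_g^2+a_\alpha^2+\lambda^{-2})$. By boundedness, $\hat\phi=\phi(\hat f_1,\hat f_2)$ satisfies $\|\hat\phi-\phi_0\|^2\le C\hat r^2$.

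**Step 2: Medians.** Condition on the first half, and put $D_0=\theta_0-P\hat\phi$. Let $j^*$ be a candidate attaining both $a_g$ and $a_\alpha$. In each group,
$$\tilde\theta_{j^*j'}-P_N\hat\phi-D_0=(\tilde\theta_{j^*j'}-P_N\phi_0)+(P_N-P)(\phi_0-\hat\phi).$$
Its second moment is at most $\varsigma^2$, defined as twice the bound in Proposition 1 plus $C\hat r^2/N$.

The groups are independent. If their median deviates from $D_0$ by more than $x\varsigma$, then at least half of them do. This has probability at most $2^Tx^{-T}$. Let $E=\max_{j'}|Z_{j^*j'}-D_0|$. Since $M\le2^T$ and $T\ge3$, we obtain $\Pr(E>x\varsigma)\le(4/x)^3$ for $x\ge4$. Hence $\mathbb EE^2\le C\varsigma^2$.

**Step 3: Comparison of candidates.** The criterion in step 4 of Algorithm 1 is at most $2E$ at $j^*$, and hence also at $\hat\jmath$. By symmetry of $Z$,
$$|Z_{\hat\jmath\hat\jmath}-D_0|\le|Z_{\hat\jmath\hat\jmath}-Z_{\hat\jmath j^*}|+|Z_{j^*\hat\jmath}-D_0|\le3E .$$
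With $P'$ the empirical measure of the second half,
$$P'\hat\phi+Z_{\hat\jmath\hat\jmath}=P'\phi_0+(P'-P)(\hat\phi-\phi_0)+(Z_{\hat\jmath\hat\jmath}-D_0).$$
The middle term has conditional second moment at most $C\hat r^2/n$. Taking expectations, averaging over the halves, and using $1/N\le C\log(2M)/n$ proves the inequality. A single common architecture is compatible because $\|h\|_\infty^2\le Bk\|h\|^2$ on its span.

**Step 4: The corollaries.** Corollary 2 follows from (1) and $a_g,a_\alpha\le B$. For Corollary 1, note that $\Omega_n\le kn^{-5/4}$ and $\Omega_n\le\lambda^{-6}n^{-1/4}(a_g+a_\alpha)$. Under either alternative, the bound in Theorem 1 is $o(n^{-1/2})$. Since $\psi_0$ is bounded, Lyapunov's theorem applies. The pilot scores are bounded and $\mathbb E\hat r^2\to0$, so $\hat\sigma^2-P\psi_0^2\to_p0$. □

### A.5 Proof of Theorem 2

It suffices to prove each of the three terms separately. The second and third need proof only when they are at least $n^{-1/2}$.

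**Step 0: Reductions.** Suppose two priors give mixture laws at total variation distance at most $1/4$. Suppose also that under them $\theta_0$ lies, with probability at least $0.9$, within $G/4$ of two values that are $G$ apart. Then the usual testing argument shows that every estimator errs by at least $G/4$ with probability at least $1/4$ under some law.

We specify each law by a finite intensity measure of total mass $\Lambda\ge3n$, which is then normalized. Except with probability $e^{-cn}$, a Poisson process with this intensity has at least $n$ points, and a random selection of $n$ of them is an i.i.d. sample. It therefore suffices to compare mixtures of Poisson processes.

Set $Y=0$ whenever $D=0$. List the three values of $(D,Y)$ in the order $(0,0),(1,0),(1,1)$, and put
$$\mathbf v=(2,1,1),\qquad \mathbf e_0=(1,0,0),\qquad \mathbf e_1=(0,-1,1).$$
Suppose an interval carries the intensity vector $x\mathbf v+s_0\mathbf e_0+s_1\mathbf e_1$, spread uniformly. On it,
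$$p_0=\frac{2x}{4x+s_0},\qquad g_0(1,\cdot)=\frac12+\frac{s_1}{2x},\qquad\text{and its contribution to }\Lambda(\theta_0-\tfrac12)\text{ is }\ 2s_1+\frac{s_0s_1}{2x}. \tag{9}$$

**Step 1: The two classical terms.** For $n^{-1/2}$, take uniform $X$ and $p_0=1/2$, and compare the constants $g_0(1,\cdot)=1/2$ and $1/2+cn^{-1/2}$.

For $a_ga_\alpha$, divide $[0,1]$ into $n^4$ equal intervals. Give each the intensity $n^{-3}\{\mathbf v+\sigma c(a_\alpha\mathbf e_0+a_g\mathbf e_1)\}$, with independent uniform signs $\sigma$. For small $c$ these laws belong to the class. The mixture is within $O(n^{-6})$ per interval, and so within $O(n^{-2})$ overall, of the process with $c=0$. By (9), $\theta_0=1/2+c^2a_ga_\alpha/8+O_p(n^{-2})$.

**Step 2: Priors for the selection term.** Assume $\lambda^{-5/2}\Omega_n\ge n^{-1/2}$, which implies $k\ge n^{3/4}$. Let $J=\lceil\lambda\rceil$. Let $I$ have the law of $\mathrm{Binomial}(2J,1/2)-J$ conditioned to be nonzero, and set
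$$x=(I/J)^2\in[J^{-2},1],\qquad \sigma=(-1)^{I+1}.$$
The finite-difference identity $\sum_{i=-J}^J(-1)^i\binom{2J}{J+i}i^{2r}=0$ holds for $0\le r<J$. It gives
$$\mathbb E[\sigma x^r]=0\quad(1\le r<J),\qquad \mathbb E\sigma\ge4^{-J}\binom{2J}J\ge\frac1{2\sqrt J}. \tag{10}$$

For small absolute constants $c_1,c_2$, put
$$h=n/q,\qquad \varepsilon=c_1n^{-1/4},\qquad \zeta=c_2\min\{1,\max(a_g,a_\alpha)\sqrt{n/k}\},\qquad \delta=\zeta J^{-2}.$$
Take $(\mathbf d,\mathbf d')=(\mathbf e_1,\mathbf e_0)$ if $a_\alpha\ge a_g$, and $(\mathbf e_0,\mathbf e_1)$ otherwise. Draw $(x,\sigma)$ independently for each block, and assign the intensities
$$\text{left: }h(\mathbf v+\varepsilon\sigma\mathbf d),\qquad\text{middle: }x(\mathbf v+t\mathbf d)+\delta\mathbf d',\qquad\text{right: }h\mathbf v .$$
Under the first prior $t=\varepsilon\sigma$, and under the second $t=0$.

Suppose $\mathbf d=\mathbf e_1$. By (9), $g_0$ belongs to $\mathcal H_1$ under the first prior and to $\mathcal H_2$ under the second. The representer equals $4D-2$ except on the middle thirds. There it deviates by at most $C\zeta$, on a set of probability at most $Ck/n$. Its distance from either architecture is thus at most $C\zeta\sqrt{k/n}\le a_\alpha$. If $\mathbf d=\mathbf e_0$, the same argument applies with the nuisances exchanged.

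In both cases $p_0\in[1/3,2/3]$, and each cell of each architecture has probability $(1+o(1))/k$. Both priors are therefore supported on $\mathcal P(a_g,a_\alpha)$.

**Step 3: Separation.** Since $h\varepsilon=O(1)$, both $\Lambda$ and $\Lambda(\theta_0-1/2)$ are sums of $q$ independent terms with bounded variances. By (10), $\mathbb E\Lambda\asymp n$ is the same under the two priors. By (9) and (10), the two means of $\Lambda(\theta_0-1/2)$ differ by $q\delta\varepsilon\,\mathbb E\sigma/2$. Hence $\theta_0$ concentrates, with error $O_p(\sqrt k/n)=o_p(n^{-1/2})$, at two values whose distance is
$$G\ge c\,\zeta kn^{-5/4}\lambda^{-5/2}\ge c\,\lambda^{-5/2}\Omega_n\ge c\,n^{-1/2}.$$

**Step 4: The odd part of the likelihood.** Consider one block, omitting its right third, which has the same fixed law under both priors. Let $\mu_\sigma$ be the law of the left counts and $\nu_{x,t}$ the law of the middle counts. The two mixtures are
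$$L_1=\mathbb E[\mu_\sigma\otimes\nu_{x,\varepsilon\sigma}],\qquad L_2=\mathbb E[\mu_\sigma\otimes\nu_{x,0}].$$
For $\sigma=\pm1$, write $\mu_\sigma\otimes(\nu_{x,\varepsilon\sigma}-\nu_{x,0})=F_0(x)+\sigma F_1(x)$. Then
$$L_1-L_2=\mathbb EF_0(x)+\mathbb E[\sigma F_1(x)].$$

The Poisson formula makes $x\mapsto\nu_{x,t}$ an $\ell^1$-valued power series. The three intensities are affine in $x$, with positive slopes summing to at most $5$ and absolute intercepts summing to at most $2$. The coefficient of $x^r$ therefore has $\ell^1$ norm at most $e^410^r/r!$.

The constant coefficient does not depend on $t$, so $F_1$ has no constant term. By (10),
$$\|\mathbb E[\sigma F_1(x)]\|_1\le C\sum_{r\ge J}10^r/r!=o(1/n). \tag{11}$$

**Step 5: The even part.** Put $\underline\mu=\min(\mu_+,\mu_-)$ and $\rho_\pm=\nu_{x,\pm\varepsilon}/\nu_{x,0}-1$. Then
$$2F_0(x)=\nu_{x,0}\big\{(\mu_+-\mu_-)\rho_++\mu_-(\rho_++\rho_-)\big\}.$$
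Under a Poisson law of mean $y$, the likelihood ratios for means $y+y'$ and $y+y''$ have product moment $\exp(y'y''/y)$. Since $1/\underline\mu\le1/\mu_++1/\mu_-$ and $h\varepsilon^2=o(1)$, this gives
$$\sum\frac{(\mu_+-\mu_-)^2}{\underline\mu}\le Ch\varepsilon^2,\qquad\sum\frac{\mu_-^2}{\underline\mu}\le C .$$
For some $\kappa=\kappa(x)\le C$, the same formula gives
$$\sum\nu_{x,0}\,\rho_+^2=e^{\kappa\varepsilon^2}-1\le C\varepsilon^2,\qquad\sum\nu_{x,0}\,(\rho_++\rho_-)^2=4\{\cosh(\kappa\varepsilon^2)-1\}\le C\varepsilon^4 .$$
Now $L_2\ge\underline\mu\otimes\mathbb E\nu_{x,0}$. By joint convexity of $(y,y')\mapsto y^2/y'$,
$$\sum\frac{\{\mathbb EF_0(x)\}^2}{L_2}\le\mathbb E\sum\frac{F_0(x)^2}{\underline\mu\otimes\nu_{x,0}}\le Ch\varepsilon^4. \tag{12}$$

**Step 6: Conclusion.** If $L_1-L_2=y+y'$ at a point, then
$$(\sqrt{L_1}-\sqrt{L_2})^2\le4y^2/L_2+2|y'|,$$
as one sees by treating $|y'|\le|y|$ and $|y'|>|y|$ separately. By (11) and (12), the squared Hellinger distance for one block is at most $Ch\varepsilon^4+o(1/n)$. The blocks are independent, so the full squared distance is at most
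$$Cqh\varepsilon^4+o(1)=Cc_1^4+o(1).$$
For small $c_1$, Steps 0 and 3 complete the proof. □

### A.6 Proof of Proposition 2

**Step 1: Construction.** Let $J=\lfloor e^{k/20}\rfloor$. By Hoeffding's inequality and a union bound, there are $c_1,\dots,c_J\in\{\pm1\}^k$ with $c_j^\top c_l\le k/2$ for $j\ne l$.

Let $X=(I,I',S,S',\omega_1,\dots,\omega_J)$. Under a reference measure its coordinates are independent, with $I,I'$ uniform on $\{1,\dots,k\}$ and the others uniform signs. Put $\varepsilon^2=ck/n$ for a small $c$. The model $\mathcal P_\pm$ consists of the densities $(\mathbf v+s_0\mathbf e_0+s_1\mathbf e_1)/4$ with
$$s_1=\varepsilon\{Sc_j(I)+\omega_j\},\qquad s_0=\varepsilon\{S'c_l(I')\pm\omega_l\},\qquad 1\le j,l\le J .$$
Within each model, (9) shows that $g_0$ depends only on $j$, that $\alpha_0$ depends only on $l$, and that
$$\theta_0=\tfrac12\pm\tfrac18\varepsilon^2\mathbf 1\{j=l\}.$$

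**Step 2: Known model.** The vectors $(k\mathbf 1\{I=i\}SD(2Y-1))_{i\le k}$ and $(k\mathbf 1\{I'=i\}S'(1-D))_{i\le k}$ have means $\varepsilon c_j/2$ and $\varepsilon c_l/4$. Their covariance matrices have operator norm at most $k$. Average them on separate halves of the sample, take the inner product, and divide by $k$.

The resulting statistic has mean $\varepsilon^2c_j^\top c_l/(8k)$ and variance at most $C(k/n^2+\varepsilon^2/n)=O(\varepsilon^4/k)$. Comparing it with $3\varepsilon^2/32$ decides whether $j=l$ with error probability $O(1/k)$. This determines $\theta_0$.

**Step 3: Unknown model.** In each model, draw $j=l$ uniformly. Let $L_\pm$ be the two mixture likelihood ratios relative to the law with $\varepsilon=0$. For distinct indices, the inner product of two one-observation likelihood ratios does not depend on the models they come from. These terms cancel in the expansion of $\mathbb E_0(L_+-L_-)^2$. For small $c$, the diagonal terms give
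$$\mathbb E_0(L_+-L_-)^2\le4(1+C\varepsilon^2)^n/J\to0 .$$
The targets under the two mixtures differ by $\varepsilon^2/4$, and the testing argument of Appendix A.5 applies. □
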